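# Pareto optimal coalitions of fixed size with few vetoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players rank each other strictly and must be partitioned into rooms of prescribed sizes. Each judges a room by her best or by her worst roommate. Cseh, Fleiner and Harján showed that with complete lists, serial dictatorship efficiently finds a Pareto optimal assignment if the worst roommate counts, or if the best roommate counts and all rooms have size 3. We study how far this extends when each player may veto a few others.

If the worst roommate counts, finding any Pareto optimal assignment is NP-hard with one veto per player and three large rooms. It is also NP-hard with two vetoes per player and any fixed room size $r\ge6$. Feasible assignments are easy to find in both constructions. Under the same rule, running serial dictatorship in a given order is NP-hard with one veto per player and any fixed $r\ge4$.

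For bounded room size, the remaining cases are the best-roommate rule and rooms of size at most 3. There we implement serial dictatorship in randomized time $2^{O(d)}n^{O(1)}$, for $n$ players with at most $d$ vetoes each. For room size at least 3, the resulting allowance of $O(\log n)$ vetoes is optimal under the randomized Exponential Time Hypothesis.

## 1 Introduction

A dormitory that asks its students to rank possible roommates may also let them name a few people with whom they refuse to live. This paper is about the computational price of that concession.

We use the model of Cseh, Fleiner and Harján [4]. There are $n$ players, and rooms whose capacities add up to $n$. Every player must be placed, and nobody may share a room with a player she finds unacceptable. Such an assignment is a *Pareto optimal assignment*, or POA, if no other one helps some player without harming any.

For strict lists, the first dividing line in [4] runs between complete and incomplete lists. With complete lists, serial dictatorship finds a POA for arbitrary capacities if the worst roommate counts, and for 3-person rooms if the best roommate counts. With incomplete lists, even existence is NP-complete. That reduction, however, lets a player reject almost everybody. We study the range between these extremes, distinguishing settings by three features.

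1. Each player may *veto*, that is, declare unacceptable, at most $d$ others. A player may receive any number of vetoes.
2. Rooms are compared by the *best* or by the *worst* roommate.
3. Either the *capacity* of the rooms or their *number* is bounded.

Verifying Pareto optimality is coNP-complete even without vetoes [4], so we consider only existence and finding a POA.

### 1.1 Related literature

*Hedonic games.* Preferences based on the worst member of a coalition were studied by Cechlárová and Hajduková [3]. When coalition sizes are free, Aziz, Brandt and Harrenstein [1] find an individually rational and Pareto optimal partition for such preferences in polynomial time, with any number of unacceptable players. They also introduced the method of proving hardness through partitions that are ideal for everybody. We use it in Theorems 5 and 6.

*Coalitions of fixed size.* Besides the results above, [4] shows that finding a POA with complete lists is hard if ties are allowed, or if the best roommate counts and capacities are unbounded. Bilò, Monaco and Moscardelli [2] study swap stability for fixed sizes and additive utilities.

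*Few enemies.* Schierreich and Schlotter [14] ask whether an individually rational partition with size constraints exists when agents have few enemies. From colouring problems they obtain hardness for three coalitions and four enemies per agent. Orienting the edges of such a colouring instance gives an instance of our model with two vetoes per player and three large rooms. There the difficulty lies in feasibility, whereas in all our constructions a feasible assignment is evident.

*Equitable colouring.* A feasible assignment to equal rooms is an equitable colouring of the graph of vetoes. Such a colouring exists if the number of rooms exceeds the maximum degree [7]. Kostochka, Nakprasit and Pemmaraju [9] treat degenerate graphs, in which only the few vertices of very high degree cause trouble. Our algorithm rests on the same phenomenon, but it must also respect the choices of earlier dictators. Its algebraic step is the representative-set technique of Lovász [10] and Marx [11]; see also Fomin et al. [5].

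### 1.2 Our contribution

All our results concern strict lists. They are collected in Table 1.

- The positive result of [4] for the worst roommate does not survive one veto per player, unless P = NP. With two vetoes per player it fails for every fixed room size $r\ge6$. These lower bounds apply to every algorithm that finds a POA.
- For serial dictatorship in a given order we obtain a full dichotomy. Fix $d$ and the largest capacity $r$, and assume P ≠ NP. An outcome can be computed in polynomial time exactly when the best roommate counts, or $d=0$, or $r\le3$.
- With bounded capacities and the best roommate, or capacities at most 3 and the worst roommate, $O(\log n)$ vetoes can be handled in randomized polynomial time. For room size at least 3, no faster-growing allowance is possible under the randomized Exponential Time Hypothesis (ETH).

| Rule | Rooms | Vetoes per player | Result | Theorem |
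|---|---|---|---|---|
| best | size at most $r$, fixed | $d$ | SD in randomized time $2^{O(d)}n^{O(1)}$ | 2 |
| worst | size at most 3 | $d$ | SD in randomized time $2^{O(d)}n^{O(1)}$ | 3 |
| either | two rooms | any number | SD in polynomial time | 4 |
| worst | three equal rooms | 1 | finding a POA is NP-hard | 5 |
| worst | fixed size $r\ge6$ | 2 | finding a POA is NP-hard | 6 |
| worst | fixed size $r\ge4$ | 1 | SD is NP-hard | 7 |
| either | fixed size $r\ge3$ | $\omega(\log n)$ | no polynomial algorithm for a POA, under randomized ETH | 8 |

**Table 1.** SD stands for serial dictatorship in a given order.

## 2 Preliminaries

### 2.1 Problem definition

The input consists of $n$ players and capacities $r_1,\dots,r_k\ge2$ with sum $n$. Each player vetoes at most $d$ others and ranks the rest strictly. Two players are *in conflict* if one of them vetoes the other.

**Definition 1.** A partition of the players into rooms $R_1,\dots,R_k$ is a *feasible assignment* if $|R_i|=r_i$ for all $i$ and no room contains two players in conflict.

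When the *best* roommate counts, a player compares two rooms by her highest-ranked roommate in each. When the *worst* roommate counts, she compares them by her lowest-ranked roommate. A *Pareto improvement* of a feasible assignment is a feasible assignment in which nobody is worse off and somebody is better off. A POA is a feasible assignment that has no Pareto improvement.

**Definition 2.** Let the players be ordered $1,\dots,n$. Let $\mathcal F_0$ be the set of feasible assignments, and let $\mathcal F_i$ consist of the members of $\mathcal F_{i-1}$ that are best for player $i$. The members of $\mathcal F_n$ are the *outcomes of serial dictatorship*.

Every outcome is a POA. Indeed, a Pareto improvement of it would lie in every $\mathcal F_i$ by induction, but all players are indifferent between the members of $\mathcal F_n$. In particular, a POA exists whenever a feasible assignment does.

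We call a search task NP-hard if solving it in polynomial time would imply P = NP. Our randomized algorithms are correct with probability at least $2/3$.

### 2.2 Relevant hard problems

**Problem 1.** 3-COLOURING

*Input:* A graph $G=(V,E)$.

*Question:* Can $V$ be covered by three independent sets?

**Problem 2.** 3D MATCHING

*Input:* Disjoint sets $X_1,X_2,X_3$ of size $m$, and a set $T\subseteq X_1\times X_2\times X_3$. Each element lies in at least one and at most three triples of $T$.

*Question:* Is there a perfect matching, that is, a set $M\subseteq T$ covering each element exactly once?

**Problem 3.** TRIANGLE COVER

*Input:* A graph $G$ on $N$ vertices, where $N\ge6$ is a multiple of 3.

*Question:* Can the vertices be partitioned into triangles?

All three are NP-complete [6]. The *randomized ETH* states that for some $c>0$, no randomized algorithm solves 3-SAT with $N$ variables in time $O(2^{cN})$. By the sparsification lemma [8] and a linear-size reduction, it implies the same statement, with another $c>0$, for TRIANGLE COVER on $N$ vertices; see [13].

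## 3 Existence

Serial dictatorship repeatedly asks whether a feasible assignment exists under side constraints. The following problem covers the constraints we need. Throughout this section, $g$ and $r$ are fixed positive integers, and hidden constants may depend on them.

**Problem 4.** SEATING

*Input:* A directed graph on a set $V$ of *items*, with out-degrees at most $D$, where $D\ge1$, and a set of *classes*. Each class $c$ has a set $A_c\subseteq V$ of admissible items and a positive integer demand $m_c$. The demands add up to $|V|$. Some classes are grouped into at most $g$ disjoint *patterns*, and the others are *free*. A pattern $p$ has at most $r$ classes, all with the same demand $k_p$.

A *distribution* is a map $f$ from items to classes such that $v\in A_{f(v)}$ for all $v$ and $|f^{-1}(c)|=m_c$ for all $c$. A *$p$-room* of $f$ is a set that spans no arc and consists of one item of $f^{-1}(c)$ for each $c\in p$.

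*Question:* Is there a distribution in which the items of every pattern $p$ can be partitioned into $p$-rooms?

**Lemma 1.** *SEATING can be decided, and a solution found if one exists, in deterministic time $|V|^{O(D)}$ and in randomized time $2^{O(D)}|V|^{O(1)}$.*

*Proof.* We show that only $O(D)$ rooms have to be chosen with care.

*Step 1: unpopular items and small patterns.* Compute a distribution $f_0$ by bipartite matching. If there is none, the answer is no. Let $U_p$ be the set of items that $f_0$ sends to the classes of $p$. Let $B$ be the set of all items that, for some pattern $p$, receive at least $k_p/(8r)$ arcs from $U_p$. At most $rk_pD$ arcs start in $U_p$, so
$$|B|\le b:=8gr^2D.$$

Put $\lambda=16r^3(g+2)$. There are at most $g$ patterns, so we can choose $t\in\{b,\lambda b,\dots,\lambda^gb\}$ such that no $k_p$ lies in $(t,\lambda t]$. Note that $t=O(D)$. Call $p$ *small* if $k_p\le t$, and *large* otherwise. With $y=r(g+2)t$, every large pattern satisfies
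$$k_p>\lambda t=16r^2y.\tag{1}$$

A *partial solution* is a distribution $f$ together with a family $J$ of at most $(g+1)t$ disjoint rooms of $f$, such that

- $J$ contains $k_p$ rooms of each small pattern $p$, and
- every item of $B$ lies in a room of $J$ or is sent by $f$ to a free class.

Every solution yields a partial solution: keep the rooms that meet $B$ and all rooms of small patterns.

*Step 2: a partial solution yields a solution in polynomial time.* Let $(f,J)$ be a partial solution. Let $Y$ consist of $B$ and the items in the rooms of $J$. Then $|Y|\le t+r(g+1)t\le y$.

Form a directed multigraph on the classes, with an arc from $f_0(v)$ to $f(v)$ for every item $v$ on which the two maps differ. Both maps meet all demands, so every class has equal in-degree and out-degree. Decompose the arcs into simple directed cycles, and select the cycles that contain the arc of an item of $Y$. Let $f'$ agree with $f$ on the items of the selected cycles, and with $f_0$ elsewhere.

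Then $f'$ is a distribution that agrees with $f$ on $Y$, so $(f',J)$ is a partial solution. At most $y$ cycles were selected. Hence each class holds at most $y$ items under $f'$ that it did not hold under $f_0$.

The items of the small patterns are already partitioned by $J$. Consider a large pattern $p$, and let $W$ be the set of its items under $f'$ that lie in no room of $J$. The set $W$ avoids $B$, and it has the same number $k'\ge k_p-y\ge k_p/2$ of items in each class of $p$. At most $ry$ items of $W$ lie outside $U_p$. Counting arcs in both directions, an item of $W$ therefore has at most
$$D+\frac{k_p}{8r}+ry\;\le\;\frac{k_p}{8r}+2ry\;\le\;\frac{k_p}{4r}\;\le\;\frac{k'}{2r}$$
neighbours in $W$. Here we used $D\le y$ and (1).

Start $k'$ rooms with the items of $W$ in one class, and add the other classes one at a time. Each unfinished room is adjacent to at most $k'/2$ items of the next class. Each such item is adjacent to at most $k'/2$ unfinished rooms. The bipartite graph of non-adjacent room–item pairs thus has $k'$ vertices on each side and minimum degree at least $k'/2$. By Hall's theorem it has a perfect matching, which extends all the rooms. In this way $W$ is partitioned into $p$-rooms.

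*Step 3: finding a partial solution.* Try all possibilities for the number $j_p\le k_p$ of $p$-rooms in $J$, subject to $j_p=k_p$ for small $p$ and $j:=\sum_pj_p\le(g+1)t$. There are at most $(|V|+1)^g$ possibilities. Fix one, and let $s=\sum_pj_p|p|=O(D)$.

Create $m_c$ *seats* with admissible set $A_c$ for every free class $c$. Create $k_p-j_p$ seats with admissible set $A_c\setminus B$ for every class $c$ of every pattern $p$. This gives $|V|-s$ seats. A *candidate* for $p$ is a choice of distinct items, one from $A_c$ for each $c\in p$, that span no arc. There are at most $|V|^r$ candidates for each pattern.

A partial solution with the chosen numbers is the same as a choice of

- pairwise disjoint candidates $Q_1,\dots,Q_j$, of which $j_p$ are for $p$, and
- a perfect matching of the seats to admissible items of $V\setminus X$, where $X=Q_1\cup\dots\cup Q_j$.

Trying all choices of candidates gives the deterministic bound.

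For the randomized bound, take a prime field $\mathbb F$ with between $2|V|$ and $4|V|$ elements. Form a matrix $L$ with a row for each seat and a column for each item. Admissible pairs get independent uniformly random entries, and all other entries are zero. If $|X|=s$ and the submatrix $L[V\setminus X]$ is nonsingular, then the required matching exists. Conversely, if the matching exists for a given $X$, then $L[V\setminus X]$ is nonsingular with probability at least $1/2$, by the Schwartz–Zippel lemma.

Abandon the trial if $L$ does not have full row rank. Otherwise, let $K$ be an $s\times|V|$ matrix whose rows form a basis of the kernel of $L$. For $|X|=s$, each of $L[V\setminus X]$ and $K[X]$ is singular exactly when some nonzero vector of this kernel vanishes on $X$. So we seek disjoint candidates for which $K[X]$ is nonsingular.

Let $w(Q)$ be the wedge product of the columns of $K$ indexed by $Q$. It lies in the exterior algebra of $\mathbb F^s$, which has dimension $2^s$. The candidates are disjoint with $K[X]$ nonsingular if and only if
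$$w(Q_1)\wedge\dots\wedge w(Q_j)\ne0.$$

Assign a pattern to each position $1,\dots,j$, using each $p$ exactly $j_p$ times. For $i=0,\dots,j$, maintain a list of sequences $(Q_1,\dots,Q_i)$ whose products form a basis of the span of all such products of length $i$. The list has at most $2^s$ members. To obtain the next list, extend each stored sequence by each candidate for position $i+1$, and extract a basis by Gaussian elimination. This is correct by bilinearity.

The last list is nonempty exactly when some product of length $j$ is nonzero, and any of its members gives a partial solution. A trial takes time $2^{O(D)}|V|^{O(1)}$. It never returns a false solution, so repetition reduces the error. ∎

**Theorem 1 (Existence, $d$ vetoes, rooms of bounded size).** *Fix $r$, and let $d\ge1$. If all capacities are at most $r$, one can find a feasible assignment, or report that none exists, in deterministic time $n^{O(d)}$ and in randomized time $2^{O(d)}n^{O(1)}$. This remains true if some given pairs of players are required to share a room.*

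*Proof.* The items are the connected components of the graph that the given pairs form on the players. Reject if a component contains a conflict or has more than $r$ players. Draw an arc from one component to another if a member of the first vetoes a member of the second. Out-degrees are at most $rd$.

The *shape* of a room is the multiset of the sizes of its components. The number of shapes depends only on $r$, so there are polynomially many ways to choose how many rooms have each shape. Try every choice that agrees with the capacities and with the number of items. Each shape that occurs becomes a pattern. It has one class for each member of the multiset, admitting the components of that size. There are no free classes. Now apply Lemma 1. ∎

## 4 Finding a Pareto optimal assignment

Theorem 1 shows that for fixed $d$ and bounded capacities, feasibility is no obstacle. A veto can nevertheless create a tie.

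**Example 1.** Let the worst roommate count, and let all rooms have size 3. Suppose that the list of player 1 starts with $2,3,4$. Without vetoes, her unique best room is $\{1,2,3\}$. If 2 vetoes 3, then she is indifferent between $\{1,2,4\}$ and $\{1,3,4\}$, and the choice must be left to later dictators.

### 4.1 Easy cases

We record the choice of dictator $i$ as a *promise* $(i,j)$. If the best roommate counts, it requires that $i$ and $j$ share a room. If the worst roommate counts, it requires that $j$ is the worst roommate of $i$.

A *test* asks for a feasible assignment that keeps a given set of promises. In her turn, dictator $i$ goes down her list and receives the first promise $(i,j)$ that passes the test together with the earlier promises. Since lists are strict, induction shows that $\mathcal F_i$ is exactly the set of feasible assignments keeping the first $i$ promises. The last successful test therefore returns an outcome of serial dictatorship.

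At most $n^2$ tests are needed. A randomized test is repeated $O(\log n)$ times, so that all answers are correct with probability at least $2/3$. In Theorems 2–4 the order of dictators is part of the input, and the algorithm reports failure if no feasible assignment exists.

**Theorem 2 (Finding a POA, strict lists, $d$ vetoes, best roommate counts, rooms of bounded size).** *Fix $r$, and let $d\ge1$. If the best roommate counts and all capacities are at most $r$, then an outcome of serial dictatorship can be computed in deterministic time $n^{O(d)}$ and in randomized time $2^{O(d)}n^{O(1)}$.*

*Proof.* Each test is an instance of Theorem 1. ∎

**Theorem 3 (Finding a POA, strict lists, $d$ vetoes, worst roommate counts, rooms of size at most 3).** *The bounds of Theorem 2 also hold if the worst roommate counts and all capacities are at most 3.*

*Proof.* To perform a test, join $i$ and $j$ for every promise $(i,j)$. Reject if a component contains a conflict or has more than three players. A component of size 3 must fill a 3-person room, so we check its promises and remove it together with such a room. We reject if a promise is broken or no such room is left.

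The remaining components are pairs and singletons. No promise is made to a singleton, and no two pairs fit into one room.

The singletons are the items, and the vetoes among them are the arcs. Each pair becomes a free class of demand 1. It admits the singletons who can join the pair without creating a conflict or breaking a promise.

Try every value for the number $a$ of pairs that occupy 2-person rooms. Add $a$ isolated dummy items, admissible exactly in the free classes. A pair that receives a dummy takes a 2-person room. The value of $a$ determines how many rooms of each size consist of singletons only, and we discard it if one of these numbers is negative. These rooms form at most two patterns, with two and three classes respectively, and each of their classes admits all singletons.

The test succeeds if and only if one of the resulting SEATING instances has a solution. Apply Lemma 1. ∎

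**Theorem 4 (Finding a POA, strict lists, any number of vetoes, best or worst roommate counts, two rooms).** *If there are two rooms, an outcome of serial dictatorship can be computed in polynomial time.*

*Proof.* Vetoes and promises only require certain pairs to be together and certain pairs to be apart. Each connected component of these requirements is either contradictory or has exactly two placements, which differ by swapping the rooms. Dynamic programming over the components, recording the number of players in the first room, decides whether the capacities can be met. ∎

### 4.2 Hard cases

In the next two constructions the worst roommate counts, and every player has a *target*. In no feasible assignment does she rank her worst roommate above her target. She is *content* if her worst roommate is her target. As in [1], if some feasible assignment makes everybody content, then so does every POA, because any other assignment is dominated by it.

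**Theorem 5 (Finding a POA, strict lists, one veto, worst roommate counts, three rooms).** *If the worst roommate counts, finding a POA is NP-hard even if there are three rooms of equal size, every player casts and receives exactly one veto, and a feasible assignment is given.*

*Proof.* Let $G=(V,E)$ be an instance of 3-COLOURING. For $v\in V$ and $j\in\mathbb Z_3$, create players $a_{v,j}$ and $b_{v,j}$. We say that both have *index* $(v,j)$, and each is the target of the other. There are three rooms of capacity $2|V|$.

Player $a_{v,j}$ vetoes $a_{v,j+1}$, and $b_{v,j}$ vetoes $b_{v,j+1}$. The conflicts form $2|V|$ disjoint triangles. An assignment is feasible exactly when each room receives one player of each triangle, so feasible assignments are easy to find.

The *tail* of a player with index $(v,j)$ consists of

- the two other members of her target's triangle, and
- all players with index $(u,j)$, where $uv\in E$.

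She ranks her tail last and her target immediately before it. The rest of the order is arbitrary. In a feasible assignment her room contains a member of her target's triangle, so her worst roommate is never ranked above her target. She is content exactly when her room avoids her tail.

Suppose that $\chi\colon V\to\mathbb Z_3$ is a proper colouring. Put both players with index $(v,j)$ into room $j+\chi(v)$. This assignment is feasible, and it separates every player from her tail. Hence every POA makes everybody content.

Conversely, take any feasible assignment. For $j,c\in\mathbb Z_3$, let
$$I_{j,c}=\{v\in V:\text{room } c \text{ contains a content player with index }(v,j)\}.$$
By the definition of the tails, each $I_{j,c}$ is independent in $G$. If everybody is content, then $I_{0,0}$, $I_{0,1}$ and $I_{0,2}$ cover $V$.

Thus $G$ is 3-colourable if and only if an arbitrary POA makes everybody content. ∎

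Unless P = NP, neither number in Theorem 5 can be lowered. The problem is easy without vetoes [4], and it is easy with two rooms by Theorem 4.

A recent preprint [12] shows that for every fixed $0<\delta<1/3$, it is NP-hard to distinguish 3-colourable graphs from graphs in which every independent set has fewer than $\delta|V|$ vertices. The next statement is the only one that depends on this result.

**Corollary 1 (using [12]).** *Fix $0<\varepsilon<1$. In the setting of Theorem 5, it is NP-hard to find a feasible assignment for which no Pareto improvement makes more than $(1-\varepsilon)n$ players better off.*

*Proof.* Take such an assignment in the instance above, where $n=6|V|$. If $G$ is 3-colourable, then all players who are not content can be made better off at once, without harming anybody. So at least $\varepsilon n$ players are content. If every independent set has fewer than $\varepsilon|V|/3$ vertices, then the number of content players is at most
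$$2\sum_{j,c}|I_{j,c}|<6\varepsilon|V|=\varepsilon n.$$
Counting the content players distinguishes the two cases. ∎

The rooms in Theorem 5 are large. With a second veto, their size can be fixed.

**Theorem 6 (Finding a POA, strict lists, two vetoes, worst roommate counts, $r$-person rooms).** *Fix $r\ge6$. If the worst roommate counts and all rooms have size $r$, finding a POA is NP-hard even if every player casts at most two and receives at most two vetoes, and a feasible assignment is given.*

*Proof.* Take an instance of 3D MATCHING. Split the *labels* $1,\dots,r$ into sets $I_1,I_2,I_3$ of sizes $2$, $2$ and $r-4$.

*Players.* The players come in *blocks*, each with at least two members.

- For $x\in X_i$, block $E_x$ has one player of each label in $I_i$.
- For $\tau\in T$ and $i\in\{1,2,3\}$, block $S_{\tau,i}$ has one player of each label in $I_i$.
- For $\tau\in T$ and $i\in\{1,2,3\}$, block $W_{\tau,i}$ has one player of each label outside $I_i$.

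Every label occurs $m+3|T|$ times, and this is the number of rooms. For $\tau=(x_1,x_2,x_3)\in T$ and $i\in\{1,2,3\}$, we call the following sets *templates*:
$$\text{(A) } S_{\tau,1}\cup S_{\tau,2}\cup S_{\tau,3},\qquad \text{(B) } S_{\tau,i}\cup W_{\tau,i},\qquad \text{(C) } W_{\tau,i}\cup E_{x_i}.$$
Each template contains every label exactly once. For a block $Q$, let $\Gamma(Q)$ be the union of the templates containing $Q$. Explicitly,
$$\begin{aligned}
\Gamma(S_{\tau,i})&=S_{\tau,1}\cup S_{\tau,2}\cup S_{\tau,3}\cup W_{\tau,i},\\
\Gamma(W_{\tau,i})&=W_{\tau,i}\cup S_{\tau,i}\cup E_{x_i},\\
\Gamma(E_x)&=E_x\cup\bigcup_{\tau\ni x}W_{\tau,i}\qquad(x\in X_i).
\end{aligned}$$

*Vetoes.* Two players are to be in conflict exactly when they have the same label and lie in a common set $\Gamma(Q)$. Every player has at most three conflicts.

- A player of $S_{\tau,i}$ has one in $E_{x_i}$, and one in each $W_{\tau,j}$ with $j\ne i$.
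- A player of $W_{\tau,i}$ with a label in $I_j$ has one in $S_{\tau,j}$, and one in $W_{\tau',i}$ for each of the at most two other triples $\tau'$ containing $x_i$.
- A player of $E_x$, where $x\in X_i$, has one in $S_{\tau,i}$ for each of the at most three triples $\tau$ containing $x$.

Join the odd-degree vertices of the conflict graph to an auxiliary vertex, orient the edges along Euler tours, and delete the auxiliary vertex. All in-degrees and out-degrees are now at most 2. These arcs are the vetoes. Only players with equal labels are in conflict, so any assignment that gives each room one player of each label is feasible.

*Preferences.* A player of block $Q$ takes another member of $Q$ as her target. She ranks the acceptable members of $\Gamma(Q)$ first, with her target last among them. All other acceptable players follow.

Suppose that in a feasible assignment her room lies inside $\Gamma(Q)$. Its members then have distinct labels, so all $r$ labels occur. Within $\Gamma(Q)$, the labels of $Q$ occur only in $Q$. Hence the room contains all of $Q$, including her target. It follows that her worst roommate is never ranked above her target, and that she is content exactly when her room lies inside $\Gamma(Q)$.

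*Everybody is content if and only if every room is a template.* A partition into templates is feasible and makes everybody content. Conversely, suppose that everybody is content. Then each room is a union of blocks, has every label once, and lies inside $\Gamma(Q)$ for each of its blocks $Q$. A room containing a block $W_{\tau,i}$ is therefore of type (B) or (C). A room containing a block $E_x$ must contain a $W$-block. Any other room consists of $S$-blocks of a single triple, and so is of type (A).

*A partition into templates exists if and only if $T$ has a perfect matching.* Given a perfect matching $M$, use template (A) and the three templates (C) for each $\tau\in M$. Use the three templates (B) for each $\tau\notin M$.

Conversely, given a partition, let $M$ be the set of triples whose template (A) is used. If $\tau\in M$, each $W_{\tau,i}$ must be covered by its template (C). If $\tau\notin M$, each $S_{\tau,i}$ must be covered by its template (B), so no template (C) of $\tau$ is used. Each $E_x$ is covered exactly once, so $M$ is a perfect matching.

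Thus $T$ has a perfect matching if and only if an arbitrary POA makes everybody content. ∎

For serial dictatorship itself, hardness begins at the smallest parameters not covered by [4] and Theorem 3.

**Theorem 7 (Serial dictatorship, strict lists, one veto, worst roommate counts, $r$-person rooms).** *Fix $r\ge4$. If the worst roommate counts and all rooms have size $r$, computing an outcome of serial dictatorship for a given order is NP-hard, even if every player casts at most one veto and a feasible assignment is given.*

*Proof.* We again reduce from 3D MATCHING. Create

- for each $\tau\in T$, a set $H_\tau$ of $r-2$ players and a pair $Z_\tau=\{z_\tau,z'_\tau\}$;
- for each $x\in X_1$, a set $Y_x$ of $r-2$ players;
- for each $x\in X_2\cup X_3$, one player $u_x$.

There are $|T|+m$ rooms. For $\tau=(x_1,x_2,x_3)$, player $z_\tau$ vetoes $u_{x_2}$ and player $z'_\tau$ vetoes $u_{x_3}$. There are no other vetoes. We obtain a feasible assignment by taking the rooms $H_\tau\cup Z_\tau$ and adding two of the $u$-players to each $Y_x$.

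Choose $h_\tau\in H_\tau$ and $y_x\in Y_x$. The order of dictators begins with all $h_\tau$, then all $z_\tau$, then all $y_x$. Call these players *leaders*. A leader $q$ ranks the other members of the following set $\Gamma(q)$ first, with her target last among them. All other preferences are arbitrary.

| Leader $q$ | $\Gamma(q)$ | Target |
|---|---|---|
| $h_\tau$ | $H_\tau\cup Z_\tau\cup\{u_{x_2},u_{x_3}\}$ | another member of $H_\tau$ |
| $z_\tau$ | $H_\tau\cup Y_{x_1}\cup Z_\tau$ | $z'_\tau$ |
| $y_x$ | $Y_x\cup\bigcup_{\tau\ni x}Z_\tau$ | another member of $Y_x$ |

Call $q$ *satisfied* if her room lies inside $\Gamma(q)$. The following facts hold in every feasible assignment.

1. If $h_\tau$ is satisfied, her room consists of $H_\tau$, one of $z_\tau,u_{x_2}$, and one of $z'_\tau,u_{x_3}$. This follows from the two vetoes and the room size.
2. If $h_\tau$ and $z_\tau$ are satisfied, the room of $z_\tau$ is $H_\tau\cup Z_\tau$ or $Y_{x_1}\cup Z_\tau$. Indeed, if it meets $H_\tau$, then by fact 1 it is the room of $h_\tau$, so it lies in $\Gamma(h_\tau)\cap\Gamma(z_\tau)=H_\tau\cup Z_\tau$. Otherwise it lies in $Y_{x_1}\cup Z_\tau$.
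3. If all $h_\tau$, all $z_\tau$ and $y_x$ are satisfied, the room of $y_x$ is $Y_x\cup Z_\tau$ for some $\tau\ni x$. Indeed, it must meet such a $Z_\tau$, and fact 2 applies.

In each case the leader's room contains her target. So if all earlier leaders are satisfied, a leader cannot do better than to have her target as her worst roommate. She achieves this exactly when she is satisfied.

Suppose that $M$ is a perfect matching. For $\tau\in M$ form the rooms $H_\tau\cup\{u_{x_2},u_{x_3}\}$ and $Y_{x_1}\cup Z_\tau$. For $\tau\notin M$ form $H_\tau\cup Z_\tau$. This feasible assignment satisfies all leaders. By induction over the leaders, $\mathcal F_i$ is then the set of feasible assignments that satisfy the first $i$ of them. Hence every outcome satisfies all leaders.

Conversely, suppose that a feasible assignment satisfies all leaders. By fact 3, each $x_1\in X_1$ has a triple $\tau=(x_1,x_2,x_3)$ such that $Y_{x_1}\cup Z_\tau$ is a room. By fact 1, $H_\tau\cup\{u_{x_2},u_{x_3}\}$ is then a room too. Rooms are disjoint, so these $m$ triples form a perfect matching.

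Thus any outcome of serial dictatorship tells us whether a perfect matching exists. ∎

**Corollary 2.** *Assume P ≠ NP, and fix $d\ge0$ and $r\ge2$. For strict lists, at most $d$ vetoes per player and capacities at most $r$, an outcome of serial dictatorship for a given order can be computed in polynomial time if and only if the best roommate counts, or $d=0$, or $r\le3$.*

*Proof.* The case of the worst roommate with $d=0$ is in [4]. Theorems 2, 3 and 7 cover all other cases. ∎

Theorems 2 and 3 give randomized polynomial time for $d=O(\log n)$. Our last theorem shows that this is the limit. Its proof adapts the all-or-nothing construction used for verification in [4].

**Theorem 8 (Finding a POA, strict lists, superlogarithmically many vetoes, best or worst roommate counts, $r$-person rooms).** *Assume the randomized ETH, and let all rooms have a fixed size $r\ge3$. Under either rule, and even if a feasible assignment is given, no randomized algorithm finds a POA in time $2^{o(d)}n^{O(1)}$. If $\phi(n)/\log n\to\infty$, then none does so in polynomial time on all instances with $d\le\phi(n)$.*

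*Proof.* Let $G$ be an instance of TRIANGLE COVER on $N$ vertices. Form $G'$ by adding $r-3$ independent sets of size $N/3$, and joining each new vertex to every vertex outside its own set. Then $G'$ has $\ell=rN/3$ vertices. In a partition of $G'$ into $r$-cliques, each clique contains exactly one vertex of each new set. Hence such a partition exists if and only if $G$ has a triangle cover.

Identify the vertices of $G'$ with $\mathbb Z_\ell$. The players form a grid with $r$ rows and with columns indexed by $\mathbb Z_\ell$. Two players accept each other in the following cases, and veto each other otherwise.

- They are in the same column.
- They are in row 1, and their columns are adjacent in $G'$.
- They are in row 2, within one interval of columns $\{rj,\dots,rj+r-1\}$.
- They are in the same row $a\ge3$, within one interval of columns $\{rj+1,\dots,rj+r\}$.

Everybody ranks the acceptable players of her row above those of her column. The columns form a feasible assignment.

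Every conflict-free room lies in one row or in one column. Suppose that column $x$ is a room. In row 2 or row 3, columns $x$ and $x+1$ belong to a common interval. This interval cannot be a room, so its member in column $x+1$ must use her column. Consequently, either all columns are rooms or none is.

If none is, then row 1 is partitioned into $r$-cliques of $G'$. Conversely, such a partition, together with the intervals of the other rows, is a feasible assignment. Everybody prefers it to the columns under either rule. So $G$ has a triangle cover if and only if an arbitrary POA does not use the columns. Since $d<r\ell=O(N)$, the first claim follows.

For the second claim, fix $\varepsilon>0$ and let $N$ be large. Add players until $n=r\lceil2^{\varepsilon N}\rceil$. The new players accept each other and veto the grid players, who accept them and rank them last. New players can only share rooms with each other, so the preceding argument is unaffected.

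We still have $d\le r\ell=O(\varepsilon^{-1}\log n)$, which is at most $\phi(n)$ for large $N$. A polynomial algorithm would therefore solve TRIANGLE COVER in time $2^{O(\varepsilon N)}$, where the hidden constant does not depend on $\varepsilon$. For small $\varepsilon$ this contradicts the randomized ETH. ∎

## 5 Conclusion

Vetoes reverse the roles of the two rules. With strict and complete lists, the worst roommate is the easier one, since it permits arbitrary capacities. With strict lists and bounded capacities, the best roommate tolerates logarithmically many vetoes, while the worst roommate leads to NP-hardness with two vetoes in 6-person rooms.

For fixed $d$ and $r$, the classification is complete for serial dictatorship in a given order, but not for finding an arbitrary POA. When the worst roommate counts, we leave open the room sizes 4 and 5 with a constant positive number of vetoes, and every fixed size $r\ge6$ with one veto.

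For sizes 4 and 5, the method of Theorem 6 cannot work unless P = NP. Joining each player to her target gives components of size at least 2, so a room of content players consists of one or two components. Whether everybody can be content is then a perfect matching problem. A hardness proof for these sizes would need a different idea.

## References

1. H. Aziz, F. Brandt, and P. Harrenstein. Pareto optimality in coalition formation. *Games and Economic Behavior*, 82:562–581, 2013.
2. V. Bilò, G. Monaco, and L. Moscardelli. Hedonic games with fixed-size coalitions. In *Proceedings of AAAI*, 2022.
3. K. Cechlárová and J. Hajduková. Stable partitions with W-preferences. *Discrete Applied Mathematics*, 138(3):333–347, 2004.
4. Á. Cseh, T. Fleiner, and P. Harján. Pareto optimal coalitions of fixed size. *Journal of Mechanism and Institution Design*, 4(1):87–108, 2019. arXiv:1901.06737.
5. F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4), 2016.
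6. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
7. A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and its Applications II*, pages 601–623. North-Holland, 1970.
8. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
9. A. V. Kostochka, K. Nakprasit, and S. V. Pemmaraju. On equitable coloring of d-degenerate graphs. *SIAM Journal on Discrete Mathematics*, 19(1):83–95, 2005.
10. L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.
11. D. Marx. A parameterized view on matroid optimization problems. *Theoretical Computer Science*, 410(44):4471–4479, 2009.
12. OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, September 2026.
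13. J. M. M. van Rooij, M. E. van Kooten Niekerk, and H. L. Bodlaender. Partition into triangles on bounded degree graphs. *Theory of Computing Systems*, 52(4):687–718, 2013.
14. Š. Schierreich and I. Schlotter. Individual rationality in constrained hedonic games: friends, enemies, and neutrals. arXiv:2608.14461, 2026.
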